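# PAC Prediction Sets for Every Task: Trading Set Size for Validation Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-PAC prediction set is correct on most future tasks, but gives no warning on the others. We ask how many extra labeled examples from a new task are needed to obtain a PAC guarantee on *every* task. With a slack $\gamma$ in the error level, hold-out validation uses on the order of $1/\gamma^2$ examples. We show that this is optimal if the sets may not grow, however many examples were used for adaptation. If the sets may grow by a factor $1+\eta\le 2$ and the adaptation set is large enough, the cost falls to $1/(\gamma\max\{\gamma,\eta\})$. For a fixed error level, our upper and lower bounds match up to a logarithm. In particular, any $t$-shot predictor can be enlarged to a union of two of its own sets and certified to precision $\tilde O(t^{-1/2})$ with only $\tilde O(\sqrt t)$ extra examples. We assume no stability, symmetry or leave-one-out property of the predictor.

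## 1 Introduction

Prediction sets report uncertainty by returning several candidate labels. In meta learning, such a set is adapted to each new task from $t$ labeled examples. Park, Dobriban, Lee and Bastani [1] calibrate it on earlier tasks, so that its error is small for most new tasks and adaptation sets.

Their motivation is that a guarantee should hold in each region or patient cohort where a model is deployed. The meta-PAC guarantee stops short of this. It allows a fraction of tasks to fail every time, and it is silent about tasks unlike the calibration tasks. Their baseline PS-Test does hold on every task, because it calibrates on $s$ further examples from the new task. To distinguish error $\varepsilon-\gamma$ from error $\varepsilon$, however, it needs $s$ of order $1/\gamma^2$.

Consider a hospital that has adapted a diagnostic model on $t\gg1/\gamma^2$ of its own records. Those records would be plenty for validation, had they not been used for adaptation. Must the hospital collect another $1/\gamma^2$?

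We show that the answer depends on set size. Suppose the deployed sets may be $1+\eta$ times as large as the original ones, where $0\le\eta\le1$, and the guarantee must hold with probability $1-\alpha$ on every task. The conditions

$$
t+s\gtrsim\frac{\log(1/\alpha)}{\gamma^2}
\qquad\text{and}\qquad
s\gtrsim\frac{\log(1/\alpha)}{\gamma\max\{\gamma,\eta\}}
\tag{1}
$$

are necessary in the worst case, with constants depending only on $\varepsilon$. They are sufficient for every predictor once $\log(1/\alpha)$ is replaced by $\log(2/(\alpha\gamma))$. Thus reusing the adaptation set saves at most a constant factor at fixed set size, while doubling the size reduces the number of fresh examples to about its square root.

Our algorithm estimates the error using all the examples, including those spent on adaptation. Overfitting can make this estimate wrong. We prove that when it does, some other subset of the data yields a predictor that is at least as accurate and makes different mistakes. Merging two such predictors gains more coverage than the estimate can have overstated.

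## 2 Related Work

**Prediction sets across tasks.** Few-shot conformal prediction [2], meta-PAC sets [1] and hierarchical conformal methods [3, 4, 5] give guarantees for a random new task. Meta-learned cross-validation conformal prediction [6] is valid on each task, but only on average over the adaptation set. We require a guarantee on each task that holds with high probability over its data.

**Reusing training data for validation.** Hold-out calibration [7, 8] has slack of order $s^{-1/2}$. Cross-validation with folds of size $s$ is no worse [9], and the PAC bound for CV+ also has slack of this order, on top of twice the nominal error [10]. Full conformal prediction and the jackknife+ have no comparable assumption-free guarantee [10]. Rolling conformal prediction has one at twice the nominal error [11]. Better bounds hold for stable algorithms [12, 13], but stability is hard to verify [14]. Reductions from transductive learning [15, 16] assume a leave-one-out bound on every admissible sample, and lose a constant factor or an additive term of order $s^{-1/2}$.

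To our knowledge, no earlier method certifies an arbitrary given predictor with slack $o(s^{-1/2})$, even after a constant-factor enlargement. The impossibility results of [17] concern black-box tests of an algorithm's expected risk. Our lower bound concerns the deployed set, and applies to procedures that know the predictor and the task distribution.

**Fast rates by aggregation.** Exponential weights [18] and improper aggregation [19] attain rate $1/s$ for curved losses. Bousquet and Zhivotovskiy [20] obtain this effect in classification by abstaining where two classifiers disagree. Our merging step uses their idea, with a union in place of abstention. Those results bound *excess* error relative to a class, which does not certify the *absolute* error. The new step here is to control the absolute error by the same disagreement that aggregation exploits. We also use a standard lower bound on Bayesian marginal likelihoods [21] and the tensorization of hypercontractive inequalities [22].

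## 3 Background

### 3.1 PAC Prediction Sets

A *task* is a distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. We write $Pg=\int g\,dP$. A prediction set is a map $C:\mathcal X\to2^{\mathcal Y}$, possibly randomized afresh at each input. Its error and size are

$$
\operatorname{err}_P(C)=\mathbb P\{Y\notin C(X)\},\qquad \operatorname{size}_P(C)=\mathbb E|C(X)|,
$$

where the averages are over $(X,Y)\sim P$ and the randomization. A data-dependent set is $(\varepsilon,\alpha)$-PAC for $P$ if its error is at most $\varepsilon$ with probability at least $1-\alpha$.

### 3.2 Meta Learning

A *$t$-shot predictor* $F$ measurably assigns a deterministic prediction set $F^A$ to each adaptation set $A\in\mathcal Z^t$. For a randomized learner, we fix its seed. The main example is $F^A(x)=\{y:f(A,x,y)\ge\tau\}$ for a meta-learned score $f$.

Let tasks be drawn from a distribution $\pi$. We call $F$ *$(\varepsilon_0,\alpha_0)$-correct for $\pi$* if

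$$
\mathbb P\{\operatorname{err}_P(F^A)\le\varepsilon_0\}\ge1-\alpha_0,\qquad P\sim\pi,\quad A\sim P^t .
$$

The Meta-PS algorithm of [1] returns a threshold $\tau$ with this property, with probability at least $1-\delta$ over its calibration data.

## 4 Every-Task PAC Prediction Sets

### 4.1 Setup and Problem

**Setup.** We are given a $t$-shot predictor $F$ and $t+s$ i.i.d. examples from an unknown task $P$. The *size budget* of $F$ is

$$
B_P(F)=\sup_{A\in\mathcal Z^t}\operatorname{size}_P(F^A).
$$

For instance, a predictor that returns its top $B$ labels has budget $B$. Appendix D discusses this definition.

**Problem.** On some tasks no small set is correct. A procedure must therefore be allowed to *abstain* by returning all of $\mathcal Y$.

**Definition 1.** An *$(\varepsilon,\alpha,\eta)$-upgrade* of $F$ with $s$ extra examples is a randomized rule that receives $t+s$ examples and either abstains or outputs a prediction set $\tilde F$. For every task $P$, we require:

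1. the probability of outputting a set with $\operatorname{err}_P(\tilde F)>\varepsilon$ is at most $\alpha$;
2. almost surely, the rule abstains or $\operatorname{size}_P(\tilde F)\le(1+\eta)B_P(F)$.

An upgrade is thus $(\varepsilon,\alpha)$-PAC on every task. Our goal is an upgrade that rarely abstains under $\pi$ whenever $F$ is $(\varepsilon-\gamma,\alpha_0)$-correct for $\pi$.

### 4.2 Algorithm

Fix $\eta\in(0,1]$. Besides $A$, the algorithm receives two fresh samples $S$ and $H$, each of size $n$. Put

$$
m=t+n,\qquad \kappa=\frac{\eta}{50},\qquad \ell=\log\frac{13(n+1)}{\alpha},\qquad \lambda=\frac{264\,\ell}{\eta n}+\frac{\eta n}{16\,t},
$$

and let $c_\pm(u)=\frac12\pm\kappa\left(u-\frac12\right)$ for $u\in[0,1]$.

**Signed splits.** Insert the examples of $S$ into $A$ at a uniformly random set of $n$ positions, obtaining $\mathbf z=(z_1,\dots,z_m)$. A *split* is a pair $I=(I^+,I^-)$ of disjoint subsets of $[m]$ with total size $n$. Let $A_I$ be $\mathbf z$ with the positions in $I^+\cup I^-$ deleted, and define

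$$
e_I(x,y)=\mathbf 1\{y\notin F^{A_I}(x)\},\qquad w_\pm(I)=\prod_{i\in I^\pm}c_\pm(e_I(z_i)),\qquad w(I)=w_+(I)\,w_-(I).
$$

Independently give each inserted example the sign $\pm$ with probability $c_\pm(e)$, where $e\in\{0,1\}$ indicates whether $F^A$ errs on it. The signed positions form a split $J$ with $A_J=A$. Write $k_\pm=|J^\pm|$.

**Estimation.** Let $\mathcal N_+=\{I:I^-=J^-\}$ and $\mathcal N_-=\{I:I^+=J^+\}$. These are the splits obtained by moving the positions of one sign. Define

$$
Q_\pm=\frac1{|\mathcal N_\pm|}\sum_{I\in\mathcal N_\pm}\frac{w(I)}{w_\mp(J)},\qquad \psi(u)=k_+\log c_+(u)-k_-\log c_-(u).
$$

If $F$ ignores its adaptation set, then $Q_+$ is roughly $c_+(u)^{k_+}$, where $u$ is the empirical error on all $t+k_+$ examples outside $J^-$. The same holds for $Q_-$ with the signs exchanged. This suggests estimating the error by solving $\psi(u)=\log(Q_+/Q_-)$.

**Merging.** For a split $I$, let $\tilde F_I(x)$ equal $F^A(x)\cup F^{A_I}(x)$ with probability $\eta$. Otherwise let it equal one of these two sets, chosen uniformly. Then

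$$
\operatorname{size}_P(\tilde F_I)\le\tfrac{1+\eta}2\left(\operatorname{size}_P(F^A)+\operatorname{size}_P(F^{A_I})\right)\le(1+\eta)B_P(F).
\tag{2}
$$

The gain in coverage over $F^A$ at a given example is

$$
G_I=e_J-\eta\,e_Je_I-\tfrac{1-\eta}2(e_J+e_I).
$$

Let $\nu_\pm$ be the probability distribution on $\mathcal N_\pm$ proportional to $w$, and let $\nu=(\nu_++\nu_-)/2$.

> **Algorithm 1 (Merge-PS).**
> 1. Form $\mathbf z$ and $J$ from $A$ and $S$.
> 2. Let $\hat r\in[0,1]$ minimize $|\psi(\hat r)-\log(Q_+/Q_-)|$.
> 3. Compute $M(I)=\prod_{z\in H}(1+\eta\, G_I(z))$ and $Z=\sum_I\nu(I)M(I)$.
> 4. Draw $\hat I$ from the distribution $\nu M/Z$.
> 5. Return the set $\tilde F=\tilde F_{\hat I}$ and the certificate $\displaystyle\hat\varepsilon=\hat r-\frac{\log Z}{2\eta n}+\lambda$.

### 4.3 Theory

The certificate bounds the error of the merged set, and it is at most slightly above the error of the original set. The proof is in Appendix A.

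**Theorem 1.** *Let $\eta\in(0,1]$, $\alpha\in(0,1)$ and $1\le n\le t/7$. For every $t$-shot predictor $F$ and every task $P$, with probability at least $1-\alpha$,*

$$
\operatorname{err}_P(\tilde F)\ \le\ \hat\varepsilon\ \le\ \operatorname{err}_P(F^A)+\frac{528\,\ell}{\eta n}+\frac{\eta n}{8t}.
$$

For $\eta=1$, the output is simply $F^A\cup F^{A_{\hat I}}$. Taking $n\asymp\sqrt{t\ell}$ then gives slack $O(\sqrt{\ell/t})$. Up to the logarithm, this is the precision of an independent hold-out set of size $t$.

The proof compares $Q_\pm$ with the ideal values $c_\pm(r)^{k_\pm}$, where $r=\operatorname{err}_P(F^A)$. Either statistic can fall far below its ideal value only if some neighboring splits are at least as accurate as $J$ and disagree with it. The product $Q_+Q_-$ cannot rise far above its ideal value, because $J^+$ and $J^-$ together form a uniformly random set of positions. Hence a disagreement of $d$ moves the estimate by $O(\kappa d)$. Merging gains on the order of $\eta d$, which dominates because $\kappa/\eta$ is small.

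We obtain an upgrade by abstaining when $\hat\varepsilon>\varepsilon$; see Appendix B.

**Corollary 2.** *There is a universal constant $C$ with the following property. Let $0<\gamma<\varepsilon<1$, $\eta\in[0,1]$, $\alpha\in(0,1)$ and $L'=\log(2/(\alpha\gamma))$. Suppose that*

$$
t+s\ge\frac{CL'}{\gamma^2}\qquad\text{and}\qquad s\ge\frac{CL'}{\gamma\max\{\gamma,\eta\}} .
$$

*Then every $t$-shot predictor $F$ has an $(\varepsilon,\alpha,\eta)$-upgrade with $s$ extra examples. Under any $\pi$ for which $F$ is $(\varepsilon-\gamma,\alpha_0)$-correct, this upgrade abstains with probability at most $\alpha_0+\alpha$.*

In particular, one may run Meta-PS at level $\varepsilon-\gamma$ and upgrade its output. The calibration tasks then control only the abstention rate. The error guarantee holds even if they are unrepresentative of the new task.

Both conditions are necessary, as we prove in Appendix C.

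**Theorem 3.** *Let $0<\varepsilon\le1/2$, $0<\gamma\le\varepsilon/24$, $\eta\in[0,1]$, $0<\alpha<1/8$, $\alpha_0>0$ and $t,s\ge1$. Put $L=\log(1/(8\alpha))$. Suppose that*

$$
t+s<\frac{\varepsilon L}{18\gamma^2}\qquad\text{or}\qquad s<\frac{\varepsilon L}{612\,\gamma\max\{24\gamma/\varepsilon,\ \eta\}} .
$$

*Then there are finite spaces $\mathcal X,\mathcal Y$, a task distribution $\pi$, and a $t$-shot predictor $F$ that is $(\varepsilon-\gamma,\alpha_0)$-correct for $\pi$, such that every $(\varepsilon,\alpha,\eta)$-upgrade of $F$ with $s$ extra examples abstains with probability more than $1/2$ under $\pi$.*

The second condition does not involve $t$. At $\eta=0$ and fixed $\varepsilon$, it shows that hold-out validation is optimal up to a constant factor for every number of shots. The construction hides weakly biased coins in large subsets of the examples. A coin is revealed only when its whole subset has been sampled, so the last $s$ examples reveal a constant fraction of all the visible coins.

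## 5 Conclusion

We determined how many extra examples are needed to turn a guarantee for most tasks into a guarantee for every task. The answer (1) moves from $1/\gamma^2$ to $1/\gamma$ as the permitted set size grows from one to two times the original.

The result is about sample complexity, and we report no experiments. Merge-PS makes exponentially many calls to the predictor, and its constants are large. The savings require $t\gtrsim1/\gamma^2$, which Theorem 3 shows to be unavoidable. The bounds leave a gap of a factor $\varepsilon$, and of $\log(1/\gamma)$ added to $\log(1/\alpha)$. Whether the same trade-off can be attained with polynomially many calls remains open.

## A Proof of Theorem 1

Fix $P$ and put $\beta=\alpha/13$, so that $e^{-\ell}=\beta/(n+1)$. Write

$$
r_I=Pe_I,\qquad r=r_J,\qquad b=c_+(r)^{k_+}c_-(r)^{k_-},\qquad \xi_\pm=\log\frac{Q_\pm}{c_\pm(r)^{k_\pm}} .
$$

We use $\langle\cdot\rangle_\rho$ for an average over splits drawn from $\rho$. The tuple $\mathbf z$ has law $P^m$ and is independent of $J^+\cup J^-$. Therefore

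$$
\mathbb P\{J=I\mid\mathbf z\}=w(I)\Big/\binom mn .
\tag{3}
$$

### A.1 A small statistic implies a gain from merging

**Lemma 4.** *For each sign there is a random variable $d_\pm\ge0$ such that, with probability at least $1-5\beta$,*

$$
\xi_\pm\ge-3\ell-5n\kappa^2d_\pm\qquad\text{and}\qquad \log Z\ge-5\ell+n\left(\eta^2/4-5\kappa^2\right)d_\pm .
$$

*Proof.* We treat the sign $+$; the other is symmetric. Let $\mathcal F$ be the $\sigma$-field generated by $J^-$ and $(z_i)_{i\notin J^-}$. For $I\in\mathcal N_+$, both $A_I$ and $w_+(I)$ are $\mathcal F$-measurable. Put

$$
V(I)=w_+(I)\,c_-(r_I)^{k_-},\qquad g_I=\frac{c_-(e_I)}{c_-(r_I)},
$$

and let $\bar V$ be the uniform average of $V$ over $\mathcal N_+$. Since $c_-$ is affine, $Pg_I=1$. Integrating (3) over the examples in $J^-$ gives three facts.

- (a) Given $\mathcal F$, the split $J$ has the law $\rho\propto V$ on $\mathcal N_+$.
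- (b) Given $\mathcal F$ and $J$, the examples $(z_i)_{i\in J^-}$ are i.i.d. with density $g_J$ relative to $P$.
- (c) Relative to counting measure and the product of copies of $P$, the pair $(J^-,(z_i)_{i\notin J^-})$ has density $|\mathcal N_+|\bar V/\binom mn=\binom n{k_-}\bar V/\binom m{k_-}$.

Define the likelihood ratio $\Lambda(I)=\prod_{i\in J^-}g_I(z_i)/g_J(z_i)$. On $\mathcal N_+$ we have $w(I)/w_-(J)=V(I)\Lambda(I)/c_-(r)^{k_-}$. Hence

$$
e^{\xi_+}=\frac{\bar V}{b}\,\langle\Lambda\rangle_\rho,\qquad \nu_+=\frac{\rho\,\Lambda}{\langle\Lambda\rangle_\rho}.
\tag{4}
$$

Let $\mathcal G=\{I\in\mathcal N_+:r_I\le r\}$, which contains $J$. Let $\mu$ be $\rho$ conditioned on $\mathcal G$, and define

$$
d(I)=P\{e_I\ne e_J\},\qquad d_+=\langle d\rangle_\mu .
$$

These objects are determined by $\mathcal F$ and $J$. We show that each of the following five inequalities fails with probability at most $\beta$.

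*(i) $\rho(\mathcal G)\ge e^{-\ell}$.* By (a), $\rho(\mathcal G)$ is the conditional distribution function of $r_J$ evaluated at $r_J$. It is therefore stochastically at least uniform.

*(ii) $\bar V/b\ge e^{-\ell}$.* By (c),

$$
\mathbb E\left[\frac1{\binom n{k_-}\bar V}\right]=\sum_{T\subseteq[m],\ |T|\le n}\binom m{|T|}^{-1}=n+1 .
$$

Now apply Markov's inequality and the bound $\binom n{k_-}b\le1$.

*(iii) $\langle\Lambda\rangle_\rho\le e^{\ell}$.* By (b), each $\Lambda(I)$ has conditional mean one, so Markov's inequality applies.

*(iv) $\langle\log\Lambda\rangle_\mu\ge-\ell-5n\kappa^2d_+$.* Abbreviate $c_I=c_-(e_I)$ and $\bar c_I=Pc_I$. Then

$$
P\frac{g_J^2}{g_I}=\frac{\bar c_I}{\bar c_J^{\,2}}\left(2\bar c_J-\bar c_I+P\frac{(c_J-c_I)^2}{c_I}\right)\le1+\frac{4(1+\kappa)}{(1-\kappa)^3}\,\kappa^2d(I)\le1+5\kappa^2d(I).
$$

By (b) and Jensen's inequality, applied separately at each example,

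$$
\mathbb E\left[e^{-\langle\log\Lambda\rangle_\mu}\,\middle|\,\mathcal F,J\right]\le\left\langle P\frac{g_J^2}{g_I}\right\rangle_\mu^{k_-}\le e^{5n\kappa^2d_+}.
$$

The claim follows from Markov's inequality.

*(v) $\langle\log M\rangle_\mu\ge-\ell+n\eta^2d_+/4$.* The factor $1+\eta G_I$ equals $1$ where $e_I=e_J$, and equals $1+\eta^2/2\pm\eta/2$ where $e_J-e_I=\pm1$. The reciprocals of the last two values average to

$$
1-\frac{\eta^2(1+\eta^2)}{4+3\eta^2+\eta^4}\le1-\frac{\eta^2}4 .
$$

For $I\in\mathcal G$, the case $e_J-e_I=1$ carries at least half of the mass $d(I)$, and it has the smaller reciprocal. Thus $P[1/(1+\eta G_I)]\le1-\eta^2d(I)/4$. Since $H$ is independent of $(\mathbf z,J)$, the Jensen argument in (iv) gives

$$
\mathbb E\left[e^{-\langle\log M\rangle_\mu}\,\middle|\,\mathbf z,J\right]\le e^{-n\eta^2d_+/4},
$$

and Markov's inequality applies again.

Suppose that all five inequalities hold. For any positive function $\Phi$ of the split, Jensen's inequality gives

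$$
\log\langle\Phi\rangle_\rho\ge\log\rho(\mathcal G)+\langle\log\Phi\rangle_\mu .
$$

Taking $\Phi=\Lambda$ and using (4), (i), (ii) and (iv) proves the first assertion. For the second, (4) gives $Z\ge\frac12\langle\Lambda M\rangle_\rho/\langle\Lambda\rangle_\rho$. Take $\Phi=\Lambda M$ and use (i), (iii), (iv), (v) and $\log2\le\ell$. ∎

### A.2 The two statistics cannot both be large

We first show that two small disjoint random sets are nearly independent.

**Lemma 5.** *Let $(I^+,I^-)$ be a uniformly random pair of disjoint subsets of $[m]$ with fixed sizes $a_+,a_-$, where $a_++a_-=n\le m/8$. Define $p$ by $1-1/p=3n/m$. For all nonnegative $f$ and $g$,*

$$
\mathbb E[f(I^+)g(I^-)]\le4(n+1)^2\,\|f(I^+)\|_p\,\|g(I^-)\|_p .
$$

*Proof.* Put $q=n/m$ and $q_\pm=a_\pm/m$. Let $X_+,X_-$ be the indicators of disjoint events with probabilities $q_+,q_-$. We claim that for nonnegative functions on $\{0,1\}$,

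$$
\mathbb E[f(X_+)g(X_-)]\le\|f(X_+)\|_p\,\|g(X_-)\|_p .
\tag{5}
$$

We may assume that both means equal one. Write $f(1)=1+u$ and $g(1)=1-v$. Then

$$
\mathbb E[fg]=1+\frac{q_+q_-\,uv}{(1-q_+)(1-q_-)} .
$$

If $uv\le0$, then (5) is immediate. Otherwise we may assume by symmetry that $u>0$ and $0<v\le1$.

Let $\phi(x)=x\log x-x+1\ge0$. We have $\mathbb E\phi(f)\ge q_+\phi(1+u)$ and $\mathbb E\phi(g)\ge q_-v^2/2$. Young's inequality gives

$$
uv\le\phi(1+u)+e^v-1-v\le\phi(1+u)+v^2 .
$$

It follows that

$$
\log\mathbb E[fg]\le\frac{2q}{(1-q)^2}\left(\mathbb E\phi(f)+\mathbb E\phi(g)\right)\le3q\left(\mathbb E\phi(f)+\mathbb E\phi(g)\right).
$$

By Jensen's inequality, $\log\mathbb Ef^p\ge(p-1)\mathbb E[f\log f]$. Hence $\log\|f\|_p\ge3q\,\mathbb E\phi(f)$, and likewise for $g$. This proves (5).

Applying (5) one coordinate at a time extends it to $m$ independent copies of $(X_+,X_-)$. These copies define two disjoint random subsets of $[m]$. Conditionally on having sizes $(a_+,a_-)$, they are distributed as $(I^+,I^-)$.

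The probability of these sizes is a product of two binomial probabilities, each evaluated at its mean. A binomial variable with integer mean $a$ has mode $a$, and is at most $2a$ with probability at least $1/2$. The product is therefore at least

$$
\frac1{4(2a_++1)(2a_-+1)}\ge\frac1{4(n+1)^2}.
$$

Finally, extend $f$ and $g$ by zero to sets of other sizes. This does not increase their norms, so the lemma follows. ∎

**Lemma 6.** *With probability at least $1-2\beta$, we have $\xi_++\xi_-\le4\ell+6\kappa^2n^2/t$.*

*Proof.* Fix $\mathbf z$ and $a\in\{0,\dots,n\}$. Let $\mathbb E_a$ denote the uniform average over the $\binom mn\binom na$ splits with $|I^+|=a$. Put

$$
f(I^+)=\tbinom na\,\mathbb E_a[w\mid I^+],\qquad g(I^-)=\tbinom na\,\mathbb E_a[w\mid I^-].
$$

On the event $k_+=a$, we have $Q_+Q_-=f(J^+)g(J^-)\big/\big(\binom na^2w(J)\big)$. By (3),

$$
\mathbb E\left[\tbinom naQ_+Q_-\mathbf 1\{k_+=a\}\,\middle|\,\mathbf z\right]=\mathbb E_a[fg].
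$$

Also $\mathbb E_af=\mathbb P\{k_+=a\mid\mathbf z\}\le1$. For $e\in\{0,1\}$ we have $c_+(e)^2+c_-(e)^2=(1+\kappa^2)/2$. Summing over all splits therefore gives

$$
\mathbb E_af^2\le\tbinom na^2\,\mathbb E_aw^2\le2^n\tbinom mn^{-1}\sum_Iw(I)^2=(1+\kappa^2)^n .
$$

Since $n\le t/7$, we have $n\le m/8$. With $p$ as in Lemma 5, Hölder's inequality gives

$$
\|f\|_p\le\|f\|_1^{1-6n/m}\,\|f\|_2^{6n/m}\le e^{3\kappa^2n^2/t}.
$$

The same bound holds for $g$. Applying Lemma 5 and summing over $a$, we obtain

$$
\mathbb E\left[\tbinom n{k_+}Q_+Q_-\right]\le4(n+1)^3e^{6\kappa^2n^2/t}.
$$

As $4\le\beta^{-2}$, Markov's inequality gives $\binom n{k_+}Q_+Q_-\le e^{3\ell+6\kappa^2n^2/t}$ with probability at least $1-\beta$.

Given $A$, the count $k_+$ is binomial with parameters $n$ and $c_+(r)$. Thus $\mathbb E\big[1/(\binom n{k_+}b)\big]=n+1$, and $\binom n{k_+}b\ge e^{-\ell}$ with probability at least $1-\beta$. The lemma follows because $e^{\xi_++\xi_-}=Q_+Q_-/b$. ∎

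### A.3 Completing the proof

By the sampling rule for $\hat I$ and the independence of $H$,

$$
\mathbb E\left[Ze^{-\eta n\,PG_{\hat I}}\,\middle|\,\mathbf z,J\right]=\left\langle(1+\eta\, PG_I)^n\,e^{-\eta n\,PG_I}\right\rangle_\nu\le1 .
$$

Hence, with probability at least $1-\beta$,

$$
\operatorname{err}_P(\tilde F)=r-PG_{\hat I}\le r-\frac{\log Z-\ell}{\eta n}.
\tag{6}
$$

With probability at least $1-13\beta=1-\alpha$, inequality (6), Lemma 6 and both cases of Lemma 4 hold together. We work on this event and put $d=\max\{d_+,d_-\}$. Then

$$
|\xi_+-\xi_-|=\xi_++\xi_--2\min\{\xi_+,\xi_-\}\le10\ell+\frac{6\kappa^2n^2}t+10n\kappa^2d .
$$

We have $\log(Q_+/Q_-)-\psi(r)=\xi_+-\xi_-$. Moreover, $\psi(\hat r)$ is the projection of $\log(Q_+/Q_-)$ onto an interval containing $\psi(r)$. Thus $|\psi(\hat r)-\psi(r)|\le|\xi_+-\xi_-|$. Since $\psi'\ge2n\kappa/(1+\kappa)\ge\eta n/26$,

$$
\eta n\,|\hat r-r|\le260\ell+\frac{\eta^2n^2}{16t}+0.104\,n\eta^2d .
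$$

Lemma 4 also gives $\log Z+5\ell\ge0.248\,n\eta^2d$. The last term above is therefore at most $(\log Z+5\ell)/2$, and so

$$
|\hat r-r|\le\frac{\log Z}{2\eta n}+\lambda-\frac{\ell}{\eta n}.
$$

Substituting into the definition of $\hat\varepsilon$ yields

$$
r-\frac{\log Z-\ell}{\eta n}\ \le\ \hat\varepsilon\ \le\ r+2\lambda .
$$

Together with (6), this proves the theorem. ∎

## B Proof of Corollary 2

It suffices to construct a set $\tilde F$ of size at most $(1+\eta)B_P(F)$ and a number $\hat\varepsilon$ such that, for every $P$, with probability at least $1-\alpha$,

$$
\operatorname{err}_P(\tilde F)\le\hat\varepsilon\le\operatorname{err}_P(F^A)+\gamma .
$$

We then abstain exactly when $\hat\varepsilon>\varepsilon$. The first inequality gives the error guarantee. The second bounds the abstention probability by $\alpha_0+\alpha$.

If $\eta\le\gamma$ or $s\ge t$, then $s\ge CL'/(2\gamma^2)$. Take $\tilde F=F^A$, and let $\hat\varepsilon$ be its empirical error on the extra examples plus $\gamma/2$. Hoeffding's inequality proves the claim when $C\ge4$.

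Otherwise $\eta>\gamma$ and $t\ge CL'/(2\gamma^2)$. Run Merge-PS with $n=\lceil C_0L'/(\eta\gamma)\rceil$, where $C_0\ge2$. Then

$$
n\le\frac{2C_0L'}{\eta\gamma}\le\frac{2C_0L'}{\gamma^2},
$$

so $\ell=O(L'+\log C_0)$. A sufficiently large universal $C_0$ makes $528\ell/(\eta n)\le\gamma/2$. Taking $C=28C_0$ ensures that $2n\le s$, $7n\le t$ and $\eta n/(8t)\le\gamma/2$. Theorem 1 and (2) complete the proof. ∎

## C Proof of Theorem 3

In each case we construct $\pi$, $F$ and a second task distribution $\pi_0$ under which every upgrade outputs a set with probability at most $2\alpha$. Suppose that some upgrade outputs a set with probability at least $1/2$ under $\pi$. Let $\mathrm{KL}$ be the divergence of the law of the $t+s$ examples under $\pi$ from their law under $\pi_0$. The data-processing inequality gives

$$
\mathrm{KL}\ge\tfrac12\log\tfrac1{2\alpha}-\log2=L/2 .
\tag{7}
$$

We show that this contradicts the assumed bound on the sample size. For $h\in(0,1)$ and a large integer $K$, let $R_h$ be the law on $\{0,\dots,K\}$ that puts mass $1-h$ at $0$ and mass $h/K$ at each other point.

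### C.1 The total number of examples

Take a single input, the labels $\{0,\dots,K\}$ and $F\equiv\{0\}$. Let $\pi$ and $\pi_0$ be the point masses at $R_{\varepsilon-\gamma}$ and $R_{\varepsilon+\gamma}$. Under $\pi_0$, every set of size at most $2$ has error at least $(\varepsilon+\gamma)(1-2/K)>\varepsilon$. An upgrade therefore outputs a set with probability at most $\alpha$.

Bounding the KL divergence by the $\chi^2$-divergence gives

$$
\mathrm{KL}\le\frac{4\gamma^2(t+s)}{(\varepsilon+\gamma)(1-\varepsilon-\gamma)}\le\frac{9\gamma^2(t+s)}\varepsilon .
$$

So (7) forces $t+s\ge\varepsilon L/(18\gamma^2)$.

### C.2 The number of extra examples

An upgrade remains an upgrade when $\eta$ increases, so we may assume $24\gamma/\varepsilon\le\eta\le1$. Put

$$
h=\varepsilon+\frac{5\gamma}2+\frac{3\gamma}{2\eta},\qquad d=\frac{6\gamma}{\eta h},\qquad j=\lceil t/s\rceil,\qquad D=\binom t{j-1}.
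$$

Then $\varepsilon\le h<1$ and $d\le1/4$. Moreover,

$$
h-\frac{hd(1+3\eta)}4=\varepsilon-2\gamma,\qquad h-\frac{hd(1+\eta)}4=\varepsilon+\gamma .
\tag{8}
$$

**A hypergraph.** Let $\mathcal X=[v]$, and let $\mathcal E$ be a family of $j$-element subsets of $[v]$, called edges. We say that $x\notin T$ *completes* a $t$-element set $T$ if $x\in E\subseteq T\cup\{x\}$ for some edge $E$. For all large $v$, there is a family $\mathcal E$ such that

- $|\mathcal E|\le(3d/D)\binom vj$, and
- every $t$-element set has at least $dv$ completions.

To see this, include each edge independently with probability $2d/D$. For fixed $T$, the points outside $T$ complete it independently, each with probability at least $1-e^{-2d}\ge3d/2$. Hoeffding's inequality and a union bound over at most $v^t$ sets show that both properties hold with probability tending to one. Fix such a family.

**The tasks.** A task is indexed by a table $a\in\mathbb Z_4^{[v]\times\mathcal E}$. Its input $X$ is uniform on $[v]$. Its label is $(a_{X,\cdot},W)$, where $W\sim R_h$ is independent of $X$. For an edge $E$, let $\sigma_E=\sum_{x\in E}a_{x,E}\in\mathbb Z_4$. Thus the points of $E$ hold additive secret shares of $\sigma_E$.

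Under $\pi_0$, the table is uniform. Under $\pi$, its columns are independent. With probability $\eta$, column $E$ is uniform subject to $\sigma_E=0$, and otherwise it is uniform. Hence $\sigma_E=0$ with probability $(1+3\eta)/4$ under $\pi$.

**The predictor.** The set $F^A(x)$ always contains all labels with $W=0$. If the $t$ inputs in $A$ are distinct, select the first $\lfloor dv\rfloor$ points that complete them. For each selected $x$, let $E(x)$ be the first edge witnessing this. Add to $F^A(x)$ all labels whose entry in column $E(x)$, together with the entries read from $A$, would make $\sigma_{E(x)}=0$.

Write $N=4^{|\mathcal E|}$ for the number of possible rows. On all the tasks above,

$$
B_P(F)\le N(1+dK/4).
$$

When the inputs in $A$ are distinct, the error of $F^A$ is

$$
h-\frac hv\,\#\{x\text{ selected}:\sigma_{E(x)}=0\}.
$$

The edges $E(x)$ are distinct and depend only on the inputs in $A$. By (8), the error under $\pi$ converges in probability to $\varepsilon-2\gamma$ as $v\to\infty$. Hence $F$ is $(\varepsilon-\gamma,\alpha_0)$-correct for large $v$.

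**Small sets fail under $\pi_0$.** Condition on the sample and on an output $\tilde F$ of the upgrade. Let $u_x\in[0,1]$ be its probability of covering the label given $X=x$ and $W\ne0$. Its error is at least $h(1-v^{-1}\sum_xu_x)$.

The unsampled rows of the table remain independent and uniform. Thus the corresponding $u_x$ are independent, and each has mean at most $\mathbb E|\tilde F(x)|/(KN)$. By the size constraint, $v^{-1}\sum_xu_x$ has conditional mean at most

$$
(1+\eta)\left(\frac d4+\frac1K\right)+\frac{t+s}v ,
$$

and its conditional variance is at most $1/v$. For large $K$ and $v$, Chebyshev's inequality and (8) show that the error exceeds $\varepsilon$ with conditional probability at least $1/2$. The upgrade therefore outputs a set with probability at most $2\alpha$ under $\pi_0$.

**The divergence.** The sampled inputs and values of $W$ have the same law under $\pi$ and $\pi_0$. Given them, the observed parts of different columns are independent. If some point of $E$ is unsampled, the observed part of column $E$ is uniform under both laws. Otherwise the column contributes the divergence of the law of $\sigma_E$ from the uniform law, which is at most $\chi^2=3\eta^2$.

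The expected number of fully sampled edges is at most $(3d/D)\binom{t+s}j$. Since $j-1\le t/s\le j$,

$$
\frac1D\binom{t+s}j=\frac{t+s}j\prod_{i=1}^{s-1}\left(1-\frac{j-1}{t+i}\right)^{-1}\le2es .
$$

Here each of the $s-1$ factors in the product is at most $(1-1/s)^{-1}$. Consequently,

$$
\mathrm{KL}\le3\eta^2\cdot3d\cdot2es\le51\,\eta^2ds\le\frac{306\,\eta\gamma s}{\varepsilon}.
$$

So (7) forces $s\ge\varepsilon L/(612\,\eta\gamma)$. ∎

## D Discussion

**On the size budget.** The budget $B_P(F)$ is a supremum over adaptation sets, because the selected set $A_{\hat I}$ need not look like an i.i.d. sample. For threshold sets built from scores that sum to one, the budget is at most $1/\tau$. If the input distribution of the new task is known, any desired budget $B$ can be imposed by replacing $F^A$ with the empty set whenever its size exceeds $B$. Theorem 1 applies to the modified predictor, since it assumes nothing about $F$. The bound on the abstention probability then increases by at most the probability that the original set was too large. Both lower-bound constructions have a fixed, known input distribution, so unlabeled data cannot improve (1) in the worst case.

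**On what is certified.** The number $\hat\varepsilon$ is an upper bound on the error of the merged set, and it may lie below the error of $F^A$. This cannot be avoided. A certificate for $F^A$ itself with the same slack would give an upgrade with $\eta=0$, which Theorem 3 rules out.
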